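# Assessing solutions versus finding them in stochastic programs with bounded costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The quality of a candidate solution to a stochastic program is usually assessed with the Monte Carlo lower bound of Mak, Morton and Wood. We ask whether a program for which this bound is tight with few observations can also be solved with few observations. Costs lie in [0,1], there are $d$ binary decision variables, and both tasks are judged in the worst case over all distributions on a known scenario set. At any fixed accuracy $\varepsilon$ the answer is no. We construct two-stage programs in which a number of observations independent of $d$ makes the bias of the bound at most $\varepsilon$, while every method using $d^{\varepsilon/9}$ observations has worst-case optimality gap tending to 1. In the opposite direction, if the bias tends to zero with $d^{o(1)}$ observations, then so does the gap of some solution method. No fixed subpolynomial function can replace $d^{o(1)}$ in that conclusion, even if the bias tends to zero uniformly in $d$. The results concern sample sizes, not computing time.

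*Keywords:* Stochastic programming; Monte Carlo bounds; Optimality gap; Bias; Sample complexity

## 1. Introduction

This paper compares two uses of sampling in stochastic programming: measuring the optimality gap of a given solution, and producing a solution whose gap is small. We show that the first can be far cheaper than the second, and we determine how far.

Let $X$ be a set of decisions, $\Xi$ a set of scenarios and $f:X\times\Xi\to[0,1]$ a cost function. A distribution $P$ on $\Xi$ defines the program

$$\text{SP}\qquad z^*=z(P)=\min_{x\in X}E_Pf(x,\xi).$$

Independent observations $\xi^1,\dots,\xi^n$ from $P$, with empirical distribution $P_n$, define its approximation

$$\text{SP}_n\qquad z_n^*=z(P_n)=\min_{x\in X}\frac1n\sum_{i=1}^n f(x,\xi^i).$$

No convexity is assumed. Our examples are two-stage programs with binary first-stage variables, linear recourse and a random right-hand side:

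$$X\subseteq\{0,1\}^d,\qquad f(x,\xi)=\min\{gy:\ Dy\ge Bx+\xi,\ y\ge0\}.\tag{1}$$

Mak, Morton and Wood [20] proved that $Ez_n^*\le Ez_{n+1}^*\le z^*$; see also [23]. They used this bound to build confidence intervals on the optimality gap of an arbitrary candidate. Their procedure and its refinements [1,19] are informative when the bias $z^*-Ez_n^*$ is small. We study the relation between

$$b_n=\sup_P\{z(P)-Ez(P_n)\}\qquad\text{and}\qquad g_m=\inf_{\hat x}\sup_P\{Ef(\hat x,\xi)-z(P)\}.$$

Both suprema run over all distributions on $\Xi$. The infimum runs over all rules, possibly randomized, that know $X$, $\Xi$ and $f$ and choose $\hat x\in X$ from $m$ independent observations; $\xi$ is a fresh observation. Thus $b_n$ measures how well the Monte Carlo bound assesses solutions, and $g_m$ measures how well any method can find them.

If $|X|\le2^d$, then $O(d/\varepsilon^2)$ observations make both quantities at most $\varepsilon$ [16]. Structure can reduce this number considerably. For convex Lipschitz programs on a Euclidean ball, $z_n^*$ is accurate at sample sizes where the minimizer of $\text{SP}_n$ can be poor [5,9,12,25]. Those programs are nevertheless easy to solve by other methods. Shalev-Shwartz et al. [25] proved in general that a small $g_m$ forces $z_n^*$ to be accurate for a somewhat larger $n$.

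The reverse implication has been studied in special settings. For binary classification, Vadhan [26] and Kothari and Livni [18] convert procedures that detect a good classifier into learning algorithms. Kong and Valiant [17] estimate optimal prediction errors from fewer observations than learning requires, under assumptions on the distribution. The problem of Ben-David et al. [3] has no bias for finitely supported distributions, yet is unsolvable when the scenario set has sufficiently large uncountable cardinality. We know of no published result that settles the reverse implication for general finite programs.

We prove two complementary theorems, both for costs in [0,1].

- **Tight bounds imply solvability (Theorem 1).** Suppose there are at most $2^d$ decisions, or at most $2^d$ scenarios. For each fixed integer $q\ge2$, a gap of at most $(q-1)!\,(2b_n+\varepsilon)$ is attainable with $d^{2/q}$ times a polynomial in $n/\varepsilon$ observations.
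- **Assessment can be much cheaper (Theorem 2).** For each $r$ there are programs of the form (1) with $b_n\le1/r+4\ln(n+1)/\sqrt n$ for all $n$, although $g_m\to1$ as $d\to\infty$ for $m\le d^{1/(3r)}$.

Together these identify $d^{o(1)}$ as the exact worst-case price of solving a family of programs whose bias vanishes uniformly in $d$.

Section 2 proves Theorem 1 and Section 3 proves Theorem 2. Section 4 draws the consequences for confidence intervals and sample sizes. Section 5 lists what remains open.

## 2. From tight bounds to good solutions

### 2.1. The two implications

The easy direction is a variant of the converse lemma in [25].

**Proposition 1.** *For $m\le n$ we have $b_n\le g_m+m/n$.*

**Proof.** Take a rule with worst-case gap $\gamma$, and give it $m$ draws with replacement from $\xi^1,\dots,\xi^n$. These draws are i.i.d. from $P_n$, so its output satisfies $E\,n^{-1}\sum_i f(\hat x,\xi^i)\le Ez_n^*+\gamma$. Given the indices drawn, at least $n-m$ observations are independent of $\hat x$. The left side is therefore at least $(1-m/n)z^*\ge z^*-m/n$. ∎

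**Theorem 1.** *Suppose that $0\le f\le1$ and $\min\{|X|,|\Xi|\}\le2^d$, where $d\ge1$. For all integers $n\ge1$ and $q\ge2$ and all $\varepsilon\in(0,1]$,*

$$g_m\le(q-1)!\,(2b_n+\varepsilon)\qquad\text{whenever}\qquad m\ge(q-1)!\,(6n/\varepsilon)^{q+3}\,d^{2/q}.$$

We may assume that both $X$ and $\Xi$ are finite. Indeed, if one is finite, rounding costs down to multiples of $\eta$ leaves finitely many distinguishable elements in the other. Rounding changes $b_n$ and every optimality gap by at most $\eta$, and we can let $\eta\to0$.

The proof starts by giving the decision maker inside information, such as an optimal decision. It then repeatedly replaces this information by less information that is almost as useful.

### 2.2. Reducing inside information

All random variables in this section take finitely many values. Mutual information $I$ is measured in nats. Put

$$V(\xi\mid W)=\min_{x(\cdot)}Ef(x(W),\xi).$$

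This is the mean of $z$ evaluated at the conditional distribution of $\xi$ given $W$. Further conditioning cannot increase it. Write $\xi^{<t}=(\xi^1,\dots,\xi^{t-1})$.

An *experiment of length $m$* is a tuple $(W,\theta,\xi^1,\dots,\xi^m)$ whose law is invariant under permutations of the scenarios. We regard $W$ as public and $\theta$ as inside information. Let $\rho(m,J)$ be the supremum of

$$V(\xi^m\mid W,\xi^{<m})-V(\xi^1\mid W,\theta)$$

over experiments with $I(\theta;\xi^1,\dots,\xi^m\mid W)\le J$. By exchangeability, $V(\xi^t\mid W,\xi^{<t})$ is nonincreasing in $t$. Hence $\rho$ is nonincreasing in $m$. It is also nondecreasing in $J$.

We use the following standard fact. If $Y_1,\dots,Y_s$ are conditionally i.i.d. given $(Z,W)$, then

$$I(Y_1,\dots,Y_s;Z\mid W)\le s\,I(Y_1;Z\mid W).\tag{2}$$

**Lemma 1.** $\rho(m,J)\le\sqrt{J/(2m)}$.

**Proof.** By the chain rule, some $t\le m$ satisfies $I(\theta;\xi^t\mid W,\xi^{<t})\le J/m$. Given $(W,\xi^{<t})$, draw a copy $\theta'$ of $\theta$ independently of $\xi^t$. By Pinsker's inequality, replacing $\theta$ by $\theta'$ changes the joint law of $(W,\theta,\xi^t)$ by at most $\sqrt{J/(2m)}$ in total variation. Apply to $(W,\theta')$ the rule that attains $V(\xi^t\mid W,\theta)$. This is a randomized rule based on $(W,\xi^{<t})$, so its cost is at least $V(\xi^t\mid W,\xi^{<t})$. ∎

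The next lemma is the only place where the bias enters. It uses the bias bound on an artificial distribution, built as an array whose rows are samples from predictive distributions. One entry taken from each row looks like an ordinary sample.

**Lemma 2.** *Let $k,n,\ell$ be positive integers with $\ell\ge kn$, and put*

$$\beta=2b_n+\frac n{2k},\qquad s_0=2k\ell+1.$$

*Let $\zeta^1,\dots,\zeta^{s_0}$ be conditionally i.i.d. scenarios given $(W,\theta)$, with $I(\theta;\zeta^1\mid W)\le h$. Then*

$$V(\zeta^{s_0}\mid W,\zeta^{<s_0})\le V(\zeta^1\mid W,\theta)+\beta+\rho(\ell,2knh).$$

**Proof.** *Construction.* We define indices $s_1>\dots>s_k$ and rows $R_1,\dots,R_k$, each row consisting of $n$ scenarios. Write

$$U_i=(R_1,\dots,R_i),\qquad I_i=I(U_i;\zeta^{<s_i}\mid W),$$

with $U_0$ constant and $I_0=0$. By the chain rule, among the $\ell$ indices in $(s_{i-1}-2\ell,\ s_{i-1}-\ell]$ there is an $s_i$ with

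$$I(\zeta^{s_i};U_{i-1}\mid W,\zeta^{<s_i})\le I_{i-1}/\ell.\tag{3}$$

Let $R_i=(R_{i1},\dots,R_{in})$ consist of fresh independent draws from the conditional distribution of $\zeta^{s_i}$ given $(W,U_{i-1},\zeta^{<s_i})$.

The following properties hold for every $i$.

(a) The scenarios $\zeta^{<s_i}$ are exchangeable given $(W,U_i)$.

(b) For fixed $a_1,\dots,a_i$, the tuple $(R_{1a_1},\dots,R_{ia_i},\zeta^{<s_i})$ has the law of $(\zeta^{s_1},\dots,\zeta^{s_i},\zeta^{<s_i})$.

Both follow by induction. For (a), the conditional distribution that defines $R_i$ is a symmetric function of $\zeta^{<s_i}$. For (b), replacing $\zeta^{s_i}$ by $R_{ia_i}$ preserves the law of $(W,U_{i-1},\zeta^{<s_i},\zeta^{s_i})$.

*The array carries little information.* Data processing gives $I(\zeta^{s_i};\zeta^{<s_i}\mid W)\le h$. With (3), this yields

$$I(\zeta^{s_i};\zeta^{<s_i}\mid W,U_{i-1})\le I(\zeta^{s_i};\zeta^{<s_i},U_{i-1}\mid W)\le h+I_{i-1}/\ell .$$

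The chain rule and (2) now give

$$I_i\le I_{i-1}+n(h+I_{i-1}/\ell)\le(1+1/k)I_{i-1}+nh.$$

Consequently

$$I_i\le knh\,[(1+1/k)^i-1]\le2knh\qquad(0\le i\le k).\tag{4}$$

*Some row has low optimal value.* Put

$$v=V(\zeta^1\mid W,\theta),\qquad v_i=V(\zeta^{s_i}\mid W,U_{i-1},\zeta^{<s_i}).$$

Let $Q$ be the empirical distribution of all $kn$ entries of the array. Each row is a conditionally i.i.d. sample of size $n$, so the expected optimal value of row $i$ is at least $v_i-b_n$. Since $z$ is concave,

$$Ez(Q)\ge\frac1k\sum_{i=1}^k v_i-b_n.$$

Now sample $n$ times from $Q$, by choosing positions in the array independently and uniformly. Call a draw *new* if its row has not been drawn before. The expected fraction of draws that are not new is at most $n/(2k)$, and each such draw costs at most 1.

Given the positions, (b) shows that the new draws have the joint law of the same number of distinct $\zeta$'s. Their expected minimum total cost is thus at most their number times $v$. It follows that

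$$Ez(Q)\le Ez(Q_n)+b_n\le v+\frac n{2k}+b_n.$$

The two bounds on $Ez(Q)$ show that $v_i\le v+\beta$ for some $i$.

*Conclusion.* For this $i$, take $(W,\zeta^{<s_i})$ as public information, $U_{i-1}$ as inside information, and $\zeta^{s_i},\dots,\zeta^{s_i+\ell-1}$ as scenarios. All these indices are below $s_{i-1}$. By (a) and (4), this is an experiment of length $\ell$ with information at most $2knh$. Therefore

$$V(\zeta^{s_0}\mid W,\zeta^{<s_0})\le V(\zeta^{s_i+\ell-1}\mid W,\zeta^{<s_i+\ell-1})\le v_i+\rho(\ell,2knh).\qquad∎$$

In a general experiment, the scenarios can remain strongly dependent given $\theta$. We get around this by applying Lemma 2 to simulated scenarios, which then serve as the new inside information.

**Lemma 3.** *For $k,n,\ell,\beta$ as in Lemma 2 and all positive integers $m,m'$,*

$$\rho(m+m',J)\le\beta+\rho\Big(\ell,\frac{2knJ}m\Big)+\rho\Big(m',\frac{2k\ell J}m\Big).$$

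**Proof.** Take an experiment of length $m+m'$ with information at most $J$. Choose $t\le m$ with $I(\theta;\xi^t\mid W')\le J/m$, where $W'=(W,\xi^{<t})$.

Given $(W',\theta)$, draw $\zeta^1,\dots,\zeta^{2k\ell+1}$ from the conditional law of $\xi^t$, independently of each other and of the remaining scenarios. Set $\theta'=(\zeta^1,\dots,\zeta^{2k\ell})$. The triple $(W',\theta',\xi^t)$ has the law of $(W',\theta',\zeta^{2k\ell+1})$. Lemma 2 gives

$$V(\xi^t\mid W',\theta')\le V(\xi^t\mid W',\theta)+\beta+\rho(\ell,2knJ/m),$$

and $V(\xi^t\mid W',\theta)\le V(\xi^1\mid W,\theta)$.

The tuple $(W',\theta',\xi^t,\dots,\xi^{t+m'-1})$ is an experiment of length $m'$. By data processing and (2), its information is at most $I(\theta';\theta\mid W')\le2k\ell J/m$. Hence

$$V(\xi^{m+m'}\mid W,\xi^{<m+m'})\le V(\xi^t\mid W',\theta')+\rho(m',2k\ell J/m).$$

Combining the inequalities proves the lemma. ∎

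### 2.3. Proof of Theorem 1

Take $k=\lceil n/\varepsilon\rceil$, so that $\beta\le2b_n+\varepsilon/2$. Define

$$a_q=(q-1)!\,(3k)^q,\qquad\gamma_q=(q-1)!\,(\beta+\varepsilon/2)-\beta.$$

We claim that

$$\rho(\lfloor a_qJ^{2/q}\rfloor,J)\le\gamma_q\qquad\text{for all }J\ge1.\tag{5}$$

For $q=2$, this follows from Lemma 1. Suppose it holds for $q$. Write $J=\lambda^{(q+1)/2}$ with $\lambda\ge1$, and set

$$m=\lceil2ka_q\lambda\rceil,\qquad\ell=\lfloor a_q\lambda^{(q-1)/q}\rfloor\ge kn.$$

For every $J'\le J$,

$$2knJ'/m\le\lambda^{(q-1)/2},\qquad 2k\ell J'/m\le J'\lambda^{-1/q}.$$

Lemma 3 and the induction hypothesis therefore give

$$\rho(m+m',J')\le\beta+\gamma_q+\rho(m',J'\lambda^{-1/q})\qquad(m'\ge1).$$

Apply this inequality $q-1$ times, starting from $J'=J$. The remaining information is $J\lambda^{-(q-1)/q}\le\lambda^{q/2}$. By (5), it can be removed with $\lfloor a_q\lambda\rfloor$ further scenarios at cost $\gamma_q$.

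The total length is at most $3kq\,a_q\lambda=a_{q+1}J^{2/(q+1)}$. The total cost is $(q-1)(\beta+\gamma_q)+\gamma_q=\gamma_{q+1}$. This proves (5).

The randomized rules form a compact convex set, and the expected gap is affine in the rule. By the minimax theorem [8], $g_m$ is the supremum, over finitely supported priors on $P$, of

$$V(\xi^{m+1}\mid\xi^{<m+1})-Ez(P).$$

If $|X|\le2^d$, let $\theta$ be an optimal decision for $P$. Its entropy is at most $d$, and $V(\xi^1\mid\theta)\le Ez(P)$. Thus $g_m\le\rho(m+1,d)\le\gamma_q$ for $m\ge a_qd^{2/q}$.

If $|\Xi|\le2^d$, apply Lemma 2 with $\theta=P$, $h=d$ and $\ell=\lfloor a_q(2knd)^{2/q}\rfloor$. By (5), $g_{2k\ell}\le\beta+\gamma_q$, and $2k\ell\le4k^3a_qd^{2/q}$.

In both cases the theorem follows from $3k\le6n/\varepsilon$. ∎

Several ingredients have precedents. Lemma 1 is a standard Bayesian information bound [27]. Conditioning on a prefix to reduce dependence is the pinning technique [22,24]. The array in Lemma 2 uses conditional copies, as in [28], and is an information-theoretic relative of Erdős's argument for finding complete multipartite subhypergraphs [7].

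## 3. Programs that are easy to assess and hard to solve

Write $\delta_n=4\ln(n+1)/\sqrt n$.

**Theorem 2.** *Fix an integer $r\ge1$. For all sufficiently large $d$ there is a program of the form (1), with costs in $[0,1]$ and $|\Xi|\le2^d$, such that*

$$b_n\le1/r+\delta_n\qquad\text{for every }n\ge1,$$

*while $g_m\to1$ as $d\to\infty$ for $m=\lfloor d^{1/(3r)}\rfloor$.*

The bias bound holds for every distribution on $\Xi$, and this is the difficult requirement. The program is an average of $r$ maximum-weight clique problems, which we call layers. Sampling may badly overestimate the optimum of a layer. However, the estimate will be essentially bounded by the true optimum of the layer below, so the errors telescope.

### 3.1. Bounding the bias

Let $\sim$ and $\approx$ be reflexive symmetric relations on a finite set $\Xi$. A *clique* is a set whose elements are pairwise related. Let $\omega(P)$ and $\omega'(P)$ be the largest probabilities of a $\sim$-clique and of a $\approx$-clique, respectively. Consider the condition

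$$v\sim w,\quad v\sim w',\quad v'\sim w,\quad v'\sim w'\qquad\Longrightarrow\qquad v\approx v'\ \text{ or }\ w\approx w'.\tag{6}$$

**Lemma 4.** *If (6) holds, then $E\omega(P_n)\le\omega'(P)+\delta_n$ for every $P$ and $n$.*

**Proof.** The case $n=1$ is trivial. For $n\ge2$, let $\kappa=\lceil\ln(n+1)\rceil\le2\ln(n+1)$. Write $\Gamma(v)=\{w:w\sim v\}$. For $T\subseteq\{1,\dots,n\}$ define

$$\Gamma_T=\bigcap_{i\in T}\Gamma(\xi^i),\qquad\Delta_T=P(\Gamma_T)-\omega'(P),$$

with $\Gamma_\emptyset=\Xi$. Set

$$S_T=\begin{cases}\Gamma_T&\text{if }\Delta_T\le2^{-\kappa},\\ \{v:\ P(\Gamma_T\setminus\Gamma(v))<\Delta_T/2\}&\text{otherwise.}\end{cases}$$

In the second case, $S_T$ is a $\approx$-clique. Otherwise it contains $v\not\approx v'$, and (6) makes $\Gamma(v)\cap\Gamma(v')$ a $\approx$-clique. That clique would have probability greater than $P(\Gamma_T)-\Delta_T=\omega'(P)$, which is impossible. In both cases, therefore,

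$$P(S_T)\le\omega'(P)+2^{-\kappa}.$$

Let $C$ be a largest set of indices whose observations are pairwise $\sim$-related. For $T\subseteq C$, all these observations lie in $\Gamma_T$.

Start with $T=\emptyset$. If $\xi^i\notin S_T$ for some $i\in C$, then $\Delta_T>2^{-\kappa}$, and adding $i$ to $T$ at least halves $\Delta_T$. After at most $\kappa$ additions, $S_T$ contains all the observations indexed by $C$. Hence

$$|C|\le\kappa+n\big(\omega'(P)+2^{-\kappa}\big)+\max_{|T|\le\kappa}Y_T,\qquad Y_T=\sum_{i\notin T}\big[\mathbf 1\{\xi^i\in S_T\}-P(S_T)\big].$$

For fixed $T$, the set $S_T$ depends only on the observations indexed by $T$. Hoeffding's lemma gives $E\exp(tY_T)\le\exp(nt^2/8)$. There are at most $(n+1)^\kappa$ sets $T$ of size at most $\kappa$, so

$$E\max_{|T|\le\kappa}Y_T\le\sqrt{n\kappa\ln(n+1)/2}.$$

Dividing by $n$, the excess over $\omega'(P)$ is at most $\kappa/n+2^{-\kappa}+\ln(n+1)/\sqrt n\le\delta_n$. ∎

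The shrinking-neighborhood argument comes from [11,15]. Condition (6) is a two-relation form of excluding induced four-cycles, which is known to force large cliques in dense graphs [13].

### 3.2. Constructing the layers

We must enforce (6) without letting observed scenarios reveal anything useful about unobserved ones. The basic device is as follows. Suppose $v,v'$ carry numbers $a,a'$, and $w,w'$ carry numbers $b,b'$. Give each scenario one extra number, its *share*. Require the two shares of each of the four cross pairs to sum to the product of that pair's numbers. The alternating sum of the four equations is $(a-a')(b-b')=0$, yet a single share can be uniformly random.

To iterate this device, we need a class of constraints that is closed under it.

Fix an integer $M$ and a finite field $\mathbb F$. A *system with parameters $(N,c)$*, where $c\ge2$, consists of the following.

- A *record* is a pair consisting of a type $i\in\{1,\dots,M\}$ and a vector in $\mathbb F^N$.
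- For each pair of types $i\le i'$ there is a *list* of $N$ checks. A *check* on records $v,v'$ of these types is an equation $p(v)\cdot p'(v')=0$, where $p,p'$ are given maps into $\mathbb F^c$.
- The list for $i=i'$ consists of the coordinate equalities $(v_a,1)\cdot(1,-v'_a)=0$.

Records, vectors and lists may be padded with zeros or trivial checks. Two records are *compatible* if they pass their list. In particular, records of the same type are compatible exactly when they are equal. A *table* is a set of $M$ pairwise compatible records, one of each type.

**Lemma 5.** *Suppose a system has parameters $(N,c)$ and $|\mathbb F|\ge4N$. By appending coordinates to its records, one can form a system with parameters*

$$N^+=5(c+3)^2M^3N,\qquad c^+=2c+4$$

*that has the following properties.*

(a) *On the new records, (6) holds with $\sim$ denoting compatibility and $\approx$ denoting compatibility of the old parts.*

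(b) *Every old table has a random extension to a new table such that, for each set $T$ of types, the law of the new records with types in $T$ depends only on the old records with types in $T$.*

**Proof.** Retain all old checks between different types. Compatibility then implies compatibility of the old parts. Fix distinct $t_1,\dots,t_{4N}\in\mathbb F$, and put $Z(t)=\prod_{a\le N}(t-t_a)$.

*Step 1: one polynomial for each list.* Consider an old list for types $i\le i'$, with checks $(p_a,p_a')$. For records $v,v'$ of these types, let $\pi,\pi'\in\mathbb F[t]^c$ have degree less than $N$ and satisfy

$$\pi(t_a)=p_a(v),\qquad\pi'(t_a)=p'_a(v')\qquad(a\le N).$$

Append a polynomial $\alpha$ to records of type $i$ and a polynomial $\alpha'$ to records of type $i'$, both of degree less than $N$. If $i=i'$, append both. Put

$$u=(\pi,\,Z\alpha,\,1),\qquad u'=(\pi',\,1,\,Z\alpha').$$

Here $u$ is computed from $v$ alone and $u'$ from $v'$ alone. The polynomial

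$$u\cdot u'=\pi\cdot\pi'+Z(\alpha+\alpha')$$

has degree less than $2N$, and its value at $t_a$ is $p_a(v)\cdot p_a'(v')$ for $a\le N$. It is therefore nonzero whenever the old parts are incompatible.

*Step 2: shares of products.* Take each unordered pair of old lists that have no type in common, and order the pair arbitrarily. Let the types be $(i,i')$ and $(j,j')$. For each $t\in\{t_1,\dots,t_{4N}\}$, write $u,u'$ and $y,y'$ for the values at $t$ of the vectors that Step 1 assigns to these two lists.

Append a $(c+2)\times(c+2)$ matrix $A$ to type $i$ and such a matrix $B$ to type $j$. Append vectors $s$ to type $i'$ and $s'$ to type $j'$. Add the checks

$$A+B=uy^{\mathsf T},\qquad s=B^{\mathsf T}u',\qquad s'=Ay',\qquad s\cdot y'+u'\cdot s'=0.\tag{7}$$

They belong to the type pairs $\{i,j\}$, $\{i',j\}$, $\{i,j'\}$ and $\{i',j'\}$, respectively. There are $(c+3)^2$ scalar equations, and each is a check with vectors of length at most $2c+4$.

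A given type occurs in at most $M^3$ pairs of lists. The number of coordinates per record and the number of checks per list are thus at most

$$N+2MN+4NM^3(c+3)^2\le N^+.$$

*Property (a).* Suppose that each of $v,v'$ is compatible with each of $w,w'$. If a cross pair has a common type, its two records are equal, say $v=w$. Then $v'\sim v$, and so $v'\approx v$.

Otherwise, after relabeling, the four records satisfy (7) at all $4N$ points. At each point,

$$(u\cdot u')(y\cdot y')=u'^{\mathsf T}(A+B)y'=u'\cdot s'+s\cdot y'=0.$$

The product of the two polynomials has degree less than $4N$, so one of them is zero. By Step 1, the corresponding old parts are compatible.

*Property (b).* Start from an old table, and make all the following random choices independently.

In Step 1, $Z$ divides $\pi\cdot\pi'$. Choose $\alpha$ uniformly and set $\alpha'=-\alpha-(\pi\cdot\pi')/Z$, which makes $u\cdot u'$ identically zero. Each of $\alpha,\alpha'$ alone is uniform, and their joint law depends only on the records of types $i,i'$. So Step 1 has the required property.

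In Step 2, choose $A$ uniformly and define $B,s,s'$ by the first three equations of (7). The fourth holds because $u\cdot u'=0$. The result is therefore a table. For a set $T$ of types, there are three cases.

- If $i,j\in T$, the data appended to types in $T$ are functions of the uniform matrix $A$ and of vectors held by types in $T$.
- If $j\notin T$, then $B$ is unseen. Since $u\cdot u'=0$, we have $s=-A^{\mathsf T}u'$ and $s'=Ay'$. The same conclusion holds.
- If $i\notin T$, then $A$ is unseen. Since $y\cdot y'=0$, we have $s=B^{\mathsf T}u'$ and $s'=-By'$. The conclusion holds with the uniform matrix $B$ in place of $A$.

Thus Step 2 has the required property, and so does the composition of the two steps. ∎

The alternating-sum identity is the one behind the Clauser–Horne–Shimony–Holt inequality [6]. Sharing products and packing many values into one polynomial are standard in secure computation [2,10]. The idea of excluding four-cycles while keeping unseen scenarios unpredictable was suggested by the complexes of Januszkiewicz and Świątkowski [14] and their use in [4].

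### 3.3. Proof of Theorem 2

*The program.* Let $M=\lfloor d^{1/(3r-1)}\rfloor$. Layer 1 is the system with parameters $(1,2)$ and only trivial checks between different types. Obtain layers $2,\dots,r$ by repeated use of Lemma 5. The last layer has $N_r=K_rM^{3r-3}$, where $K_r$ depends only on $r$. Use throughout the field of order $2^\nu$, where $\nu=\lceil\log_2(4MN_r)\rceil$.

A scenario $\xi$ is a record of layer $r$. It contains a record $\xi_{(j)}$ of each layer $j$. A decision is a tuple $x=(C_1,\dots,C_r)$, where $C_j$ is a set of pairwise compatible records of layer $j$. The cost is

$$f(x,\xi)=\frac1r\sum_{j=1}^r\mathbf 1\{\xi_{(j)}\notin C_j\}.$$

Each $C_j$ has at most one record of each type. Encode that record by a presence bit followed by its coordinates. For large $d$, this uses at most $rM(\nu N_r+1)\le M^{3r-1}\le d$ bits. The same estimate gives $|\Xi|\le2^d$.

The condition $\xi_{(j)}\in C_j$ prescribes certain bits of $x$. It can thus be written as $\underline\xi_a\le x_a\le\overline\xi_a$ for all bits $a$ of layer $j$, with bounds in $\{0,1\}$. Hence $f$ is the minimum of $r^{-1}\sum_jy_j$ subject to

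$$y_j\ge x_a-\overline\xi_a,\qquad y_j\ge\underline\xi_a-x_a,\qquad y_j\ge0.$$

This is of the form (1).

*The bias.* Let $\omega_j(P)$ be the largest probability of a set of scenarios that are pairwise compatible in layer $j$. Then $z(P)=1-r^{-1}\sum_j\omega_j(P)$. Lemmas 4 and 5(a) give $E\omega_j(P_n)\le\omega_{j-1}(P)+\delta_n$ for $j\ge2$. Since $\omega_1(P_n)\le1$,

$$z(P)-Ez(P_n)\le\frac1r\Big[1+\sum_{j=2}^r\omega_{j-1}(P)-\sum_{j=1}^r\omega_j(P)\Big]+\delta_n\le\frac1r+\delta_n.$$

*The gap.* Choose $a_1,\dots,a_M$ independently and uniformly in $\mathbb F$. Extend the layer-1 table $\{(i,a_i)\}$ to layer $r$ by Lemma 5(b). Let $P$ be uniform on the resulting $M$ scenarios. Then $z(P)=0$.

The types of $m$ observations are independent of the table. Condition on them, and let $T$ be the set of types observed. By Lemma 5(b), the observations, and hence the output of any rule, are independent of $(a_i)_{i\notin T}$.

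For $i\notin T$, each set $C_j$ in the output contains at most one record of type $i$. The chance that it contains one with first coordinate $a_i$ is at most $1/|\mathbb F|$. Averaging over the random table gives

$$g_m\ge(1-m/M)(1-1/|\mathbb F|).$$

For $m=\lfloor d^{1/(3r)}\rfloor$, the right side tends to 1. ∎

## 4. Confidence intervals and sample sizes

### 4.1. Assessing a candidate

For a candidate $\hat x$ chosen independently of the sample, the common-random-number estimator of [20] is

$$G_n=\frac1n\sum_{i=1}^nf(\hat x,\xi^i)-z_n^*.$$

Its mean exceeds the optimality gap by an amount between 0 and $b_n$. Changing one observation changes $G_n$ by at most $2/n$. The bounded-differences inequality [21] gives $\Pr\{|G_n-EG_n|>\tau\}\le2\exp(-n\tau^2/2)$. With $\tau=\sqrt{2\ln(2/\alpha)/n}$, the interval

$$[\,G_n-b_n-\tau,\ \ G_n+\tau\,]$$

therefore contains the gap with probability at least $1-\alpha$. Any upper bound on $b_n$ may be substituted.

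For $\varepsilon\in(0,1]$, take $r=\lceil2/\varepsilon\rceil$ in Theorem 2. A single batch of

$$O\big(\varepsilon^{-2}[\ln^2(2/\varepsilon)+\ln(2/\alpha)]\big)$$

scenarios then gives an interval of length at most $\varepsilon$. This holds for every candidate and every distribution, and the batch size does not depend on $d$. Yet $1/(3r)\ge\varepsilon/9$. For large $d$, no method using $d^{\varepsilon/9}$ scenarios can guarantee an expected gap below 0.99.

### 4.2. The exact worst-case price

Consider sequences of programs indexed by $d$, with costs in [0,1] and $\min\{|X|,|\Xi|\}\le2^d$. Superscripts identify the program.

**Corollary 1.** *For any such sequence, the following are equivalent:*

(i) *$b^{(d)}_{n_d}\to0$ for some sample sizes $n_d=d^{o(1)}$;*

(ii) *$g^{(d)}_{m_d}\to0$ for some sample sizes $m_d=d^{o(1)}$.*

**Proof.** Given (ii), use Proposition 1 with $n_d=m_d\lceil\ln d\rceil$.

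Given (i), use Theorem 1 with $n=n_d$ and $\varepsilon=1/\ln d$. For each fixed $q$, the gap bound tends to zero and the sample size is $d^{2/q+o(1)}$. Let $q$ tend to infinity sufficiently slowly. ∎

**Corollary 2.** *For every positive sequence $\alpha_d\to0$, there is such a sequence of programs of the form (1) with*

$$\lim_{n\to\infty}\ \sup_d b_n^{(d)}=0\qquad\text{and}\qquad\lim_{d\to\infty}g^{(d)}_{\lfloor d^{\alpha_d}\rfloor}=1.$$

**Proof.** Choose $d_1<d_2<\cdots$ so that, for $d\ge d_r$, we have $\alpha_d\le1/(3r)$ and the program of Theorem 2 has $g_m\ge1-1/r$ at $m=\lfloor d^{1/(3r)}\rfloor$. Use that program for $d_r\le d<d_{r+1}$, and use zero costs for $d<d_1$. This gives the second limit.

For $d\ge d_r$, the bias is at most $1/r+\delta_n$. For $d<d_r$, Hoeffding's lemma applied to the at most $2^d$ decisions bounds the bias by $\sqrt{d_r/(2n)}$. Let $n\to\infty$ and then $r\to\infty$. ∎

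A bias that vanishes uniformly in $d$ satisfies condition (i). It therefore guarantees a solution method with subpolynomial sample size. By Corollary 2, it guarantees no particular subpolynomial bound.

## 5. Conclusions and extensions

For bounded costs, the worst-case bias of the Monte Carlo lower bound decides whether a family of programs can be solved to vanishing gap from $d^{o(1)}$ observations. At fixed accuracy, however, assessment and solution come apart: the first can take a constant number of observations while the second takes a power of $d$.

Three questions remain open. First, the factor multiplying the bias in Theorem 1 must grow with $q$. Theorem 2 shows that it is at least $r$ for every integer $r<q/6$, whereas we obtain $2(q-1)!$. We do not know its true order. Second, we do not know whether the power of $n$ in Theorem 1 can be made independent of $q$. Third, the rule in Theorem 1 comes from the minimax theorem and need not be efficiently computable. It would be useful to attain a comparable guarantee by solving a moderate number of approximating problems.
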